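\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\Ent}{\mathcal H}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{The limits of majorization-type conditions for ordering\\ parallel systems with Weibull components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X^\lambda_{n:n}$ and $X^\theta_{n:n}$ be the lifetimes of two parallel systems of $n$ independent Weibull components with common shape $\alpha$ and increasingly arranged scale vectors $\lambda$ and $\theta$. Majorization is a condition on the difference $d=\lambda-\theta$ alone. We ask for the weakest condition of this kind that orders the two systems. For the hazard rate order and $0<\alpha\le1$, it is an entropy inequality that does not involve $\alpha$. For the likelihood ratio order, the same inequality is the answer for all $n$ if and only if $\alpha\le\alpha_c$, where $2/3\le\alpha_c<11/12$. Among the differences with $d_1=1$ that guarantee the likelihood ratio order, the largest possible mean coordinate is of constant order for fixed $\alpha<1$, of exact order $2^{-\log^*n}$ for $\alpha=1$, and equal to $1/n$ for $\alpha>1$. Here $\log^*$ is the iterated logarithm.
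\end{abstract}

\section{Introduction}

Parallel systems with heterogeneous exponential components have been compared by many authors; Balakrishnan and Zhao (2013) give a survey. With two components, majorization of the hazard rates implies the hazard rate order (Boland et al., 1994) and even the likelihood ratio order (Dykstra et al., 1997). Boland et al.\ also showed that the hazard rate order can fail with more than two components. This leaves the question of what should replace majorization in larger systems, and the Weibull family is a convenient setting for it.

Write $W(\alpha,\lambda)$ for the distribution with survival function $e^{-(\lambda t)^\alpha}$, $t>0$. Given $\lambda=(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_1\le\dots\le\lambda_n$, let $X^\lambda_{n:n}$ be the maximum of independent variables with distributions $W(\alpha,\lambda_i)$. With $x_i=(\lambda_it)^\alpha$, its distribution function and density are
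\begin{equation}\label{eq:Ff}
F^\lambda_{n:n}(t)=\prod_{i=1}^n(1-e^{-x_i}),\qquad
f^\lambda_{n:n}(t)=\frac{\alpha}{t}\,F^\lambda_{n:n}(t)\sum_{i=1}^n\frac{x_i}{e^{x_i}-1}.
\end{equation}

For $0<\alpha\le1$, Torrado and Kochar (2015) proved that weak majorization of the scale vectors gives the reverse hazard rate order for every $n$. In the same range they proved that majorization gives the likelihood ratio order for $n=2$ and in multiple-outlier models, and they left the general case $n>2$ open. Other likelihood ratio results treat a homogeneous system against a heterogeneous one (Kochar and Xu, 2007; Fang and Balakrishnan, 2016), or enlarge the region of comparison for two exponential components (Wang and Laniado, 2015; Wang and Cheng, 2021). The closest work on general $n$ replaces majorization by other partial orders. Wang and Zhao (2016) obtained the likelihood ratio order for exponential components under their $d$-larger order, and Wang (2018) obtained it in certain scale models under a $q$-larger order. Wang and Cheng (2022) conjectured that their $l$-order suffices for exponential components, and proved this for $n\le5$. All three papers concern sufficient conditions.

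Here we determine how far any condition on $d=\lambda-\theta$ can go. Let $K_n^{hr}(\alpha)$ and $K_n^{lr}(\alpha)$ be the sets of differences that guarantee the hazard rate order and the likelihood ratio order. Let $E_n$ be the cone of vectors $d$ such that
\begin{equation}\label{eq:ent}
\sum_{i=1}^n d_i\,p_i\bigl(1+\Ent(p)+\log p_i\bigr)\ge0
\quad\text{for all probability vectors }p_1\ge\dots\ge p_n\ge0,
\end{equation}
where $\Ent(p)=-\sum p_i\log p_i$ is the entropy and $0\log0=0$. We prove the following.
\begin{enumerate}
\item $K_n^{hr}(\alpha)=E_n$ for all $n$ and all $0<\alpha\le1$ (Theorem \ref{th:hr}).
\item $K_n^{lr}(\alpha)=E_n$ holds for all $n$ exactly when $\alpha\le\alpha_c$, for a constant $\alpha_c\in[2/3,11/12)$ (Theorems \ref{th:lr} and \ref{th:crit}). Thus there is a critical shape strictly inside the range studied by Torrado and Kochar.
\item The supremum of $(d_1+\dots+d_n)/n$ over $d\in K_n^{lr}(\alpha)$ with $d_1=1$ is of order $1$, $2^{-\log^*n}$ or $1/n$, according as the fixed shape $\alpha$ is below, equal to or above $1$ (Theorem \ref{th:star}).
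\end{enumerate}
In particular, adding one constant to all the hazard rates of an exponential parallel system always makes it smaller in the hazard rate order, but need not do so in the likelihood ratio order. Our example has $10^8+1$ components.

We do not find the exact value of $\alpha_c$, or a description of $K_n^{lr}(\alpha)$ as simple as \eqref{eq:ent} for $\alpha_c<\alpha\le1$. Our necessary conditions concern criteria that depend only on $\lambda-\theta$. They do not restrict criteria that use further information, such as a multiple-outlier structure.

Section \ref{sec:def} fixes the definitions. Section \ref{sec:pre} contains the lemmas, including the comparison lemma behind the first two results. The theorems and examples are in Section \ref{sec:main}.

\section{Basic definitions}\label{sec:def}

The words increasing and decreasing are used in the weak sense.

\begin{definition}
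Let $X$ and $Y$ have positive continuous densities $f_X,f_Y$ on $(0,\infty)$ and hazard rates $h_X,h_Y$. We write
\begin{itemize}
\item[a)] $X\le_{hr}Y$ (hazard rate order) if $h_X(t)\ge h_Y(t)$ for all $t>0$;
\item[b)] $X\le_{lr}Y$ (likelihood ratio order) if $f_Y/f_X$ is increasing.
\end{itemize}
\end{definition}

The second order implies the first (Shaked and Shanthikumar, 2007, Theorem 1.C.1). Both are unchanged when $X$ and $Y$ are multiplied by the same positive constant.

Put $\I_n=\{x\in\mathbb R^n:0<x_1\le\dots\le x_n\}$, and for $d\in\mathbb R^n$ let
\[
S_k=d_1+\dots+d_k,\qquad A_k=S_k/k .
\]

\begin{definition}
Let $\lambda,\theta\in\I_n$ and $d=\lambda-\theta$. The vector $\lambda$ is weakly majorized by $\theta$ if $S_k\ge0$ for all $k$. It is majorized by $\theta$ if, in addition, $S_n=0$.
\end{definition}

\begin{definition}
For $*\in\{hr,lr\}$, the set $K_n^*(\alpha)$ consists of all $d\in\mathbb R^n$ such that $X^\lambda_{n:n}\le_*X^\theta_{n:n}$ whenever $\lambda,\theta\in\I_n$ and $\lambda-\theta=d$.
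\end{definition}

Let $T_0=1$ and $T_{r+1}=e^{T_r}$. The iterated logarithm is $\log^*n=\min\{r:T_r\ge n\}$. By \emph{summation by parts} we mean the fact that $\sum m_ib_i\ge0$ whenever all partial sums of $(b_i)$ are nonnegative and $m_1\ge\dots\ge m_n\ge0$.

\section{Preliminary results}\label{sec:pre}

As in Khaledi and Kochar (2000) and Torrado and Kochar (2015), the basic functions are
\[
u(x)=\frac{x}{e^x-1},\qquad v(x)=\frac{x}{1-e^{-x}},\qquad x>0 .
\]
Write $D=x\,d/dx$, $\sigma=v-1>0$ and $\omega=1-u\in(0,1)$. Then
\begin{equation}\label{eq:uv}
v=x+u,\qquad u=ve^{-x},\qquad Du=-u\sigma,\qquad Dv=v\omega .
\end{equation}
So $u$ decreases from $1$ to $0$, and $v$ increases from $1$ to $\infty$. We also need
\[
q=-\frac{u'}{u}=\frac{\sigma}{x},\qquad
\gamma=\frac1\omega-\frac1\sigma,\qquad
\kappa=v-\frac{v'}{q},\qquad
J=\frac{\kappa'}{v'} .
\]

\begin{lemma}\label{lem:elem}
On $(0,\infty)$ the following hold.
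\begin{itemize}
\item[(a)] $uv<1$, $u+v$ increases strictly from $2$ to $\infty$, and $\gamma$ increases from $2/3$ to $1$.
\item[(b)] $D\log q=(1-\gamma)\omega$, \ $v-\kappa=1+(1-\gamma)\omega$, \ $D\log(uq)=-\kappa$, \ and $J=2-2\gamma+\gamma^2\omega\ge\omega$. Hence $\kappa$ increases strictly from $0$ to $\infty$, and $uq$ is decreasing.
\item[(c)] $\max(1/2,\,1-1/x)\le q\le1$, \ $1/2\le v'\le1$, \ and $e^{-x}\le u\le ve^{1-v}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $u+v=x\sinh x/(\cosh x-1)$ and $uv=x^2/(2\cosh x-2)$. Therefore
\[
(\cosh x-1)(u+v-2)=\sum_{k\ge2}(2k-2)\frac{x^{2k}}{(2k)!},\qquad
(\cosh x-1)(1-uv)=\sum_{k\ge2}\frac{x^{2k}}{(2k)!}.
\]
Thus $u+v>2$, $uv<1$ and $D(u+v)=u+v-2uv>0$. Moreover $\gamma/(1-\gamma)=(u+v-2)/(1-uv)$ is the mean of $2k-2$ under the weights $x^{2k}/(2k)!$, $k\ge2$. Applying $D$ to this mean gives the corresponding variance, so the mean increases. Its limits are $2$ and $\infty$.

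(b) Let $\eta=v'/q=v\omega/\sigma=\omega+\omega/\sigma$. Since $\omega/\sigma=1-\gamma\omega$, we get $v-\kappa=\eta=1+(1-\gamma)\omega$. Next, $D\log q=\eta-1$ and $D\log(uq)=-\sigma+\eta-1=-\kappa$. By \eqref{eq:uv}, $D\eta=v(1-\omega-\omega^2/\sigma^2)$, so
\[
J=1-\frac{D\eta}{Dv}=1-\frac{1-\omega-(1-\gamma\omega)^2}{\omega}=2-2\gamma+\gamma^2\omega .
\]
Finally, $J-\omega=(1-\gamma)(2-\omega-\gamma\omega)\ge0$.

(c) The function $q=1-\omega/x$ increases from $1/2$, and $v'=1-uq$ increases from $1/2$. The bounds on $u$ follow from $u=ve^{-x}$ and $x\ge v-1\ge0$.
\end{proof}

\begin{lemma}\label{lem:mono}
The functions $x^{-1/2}q$ and $x^{-1}q^2J$ are decreasing, and $D\log(D\kappa)<3$.
\end{lemma}

\begin{proof}
The first claim holds because $D\log q\le1/3$. Since $\gamma$ increases and $\sigma=\omega/(1-\gamma\omega)$,
\[
DJ=-2(1-\gamma\omega)D\gamma+\gamma^2(1-\omega)\sigma\le\gamma^2\omega\,\frac{1-\omega}{1-\gamma\omega}.
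\]
Hence
\[
D\log J\le\Bigl(1-\frac{2(1-\gamma)}{J}\Bigr)\Bigl(1-\frac{(1-\gamma)\omega}{1-\gamma\omega}\Bigr),
\]
and both factors lie in $(0,1)$. If $\gamma\omega\ge1/2$, the second factor is at most $1-2(1-\gamma)\omega$. If $\gamma\omega<1/2$, then $\omega J\le\frac23+\frac14<1$, and the first factor is at most $1-2(1-\gamma)\omega$. In both cases $D\log J\le1-2D\log q$, which is the second claim.

For the third, $D\kappa=Jv\omega$, and each of $D\log J$, $D\log v=\omega$ and $D\log\omega=(1-\omega)/(1-\gamma\omega)$ is less than $1$.
\end{proof}

We next express membership in $K_n^*(\alpha)$ through directional derivatives. This is the standard device for orders defined by a cone; see Marshall et al.\ (1967). Put $\beta=1/\alpha-1$. For $x\in\I_n$ write $u_i=u(x_i)$, $v_i=v(x_i)$, $v_i'=v'(x_i)$, $q_i=q(x_i)$, and
\[
U=\sum_{i=1}^nu_i,\qquad F=\prod_{i=1}^n(1-e^{-x_i}),\qquad
N=\frac{U}{1-F},\qquad M=U+\frac1U\sum_{i=1}^nu_iv_i .
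\]
Note that
\begin{equation}\label{eq:M}
\sum_{i=1}^nu_i(M-v_i)=U^2,\qquad M\ge U+v_1>2 .
\end{equation}

\begin{lemma}\label{lem:crit}
Let $\alpha>0$. Then $d\in K_n^{hr}(\alpha)$ if and only if
\begin{equation}\label{eq:hr}
\sum_{i=1}^nd_i\,x_i^{-\beta}\,\frac{1+N-v_i}{e^{x_i}-1}\ge0\quad\text{for all }x\in\I_n,
\end{equation}
and $d\in K_n^{lr}(\alpha)$ if and only if
\begin{equation}\label{eq:lr}
\Sigma(d,x):=\sum_{i=1}^nd_i\,x_i^{-\beta}u_i\bigl[v_i'+q_i(M-v_i)\bigr]\ge0\quad\text{for all }x\in\I_n .
\end{equation}
If $d\in K_n^{lr}(\alpha)$ and $l<n$, then the truncation $(d_1,\dots,d_l)$ belongs to $K_l^{lr}(\alpha)$.
\end{lemma}

\begin{proof}
Let $x_i=(\lambda_it)^\alpha$, so that $\partial x_i/\partial\lambda_i=\alpha t\,x_i^{-\beta}$. By \eqref{eq:Ff} and \eqref{eq:uv}, the hazard rate of $X^\lambda_{n:n}$ is $(\alpha/t)\Psi$, and $-t\,\partial_t\log f^\lambda_{n:n}=1-\alpha+\alpha\Phi$, where
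\[
\Psi=\frac{FU}{1-F},\qquad\Phi=\frac1U\sum u_iv_i-U .
\]
So $X^\lambda_{n:n}\le_{hr}X^\theta_{n:n}$ means that, for every $t$, $\Psi$ is at least as large at $\lambda$ as at $\theta$. The likelihood ratio order means the same for $\Phi$. Differentiation gives
\[
\frac{\partial\log\Psi}{\partial x_i}=\frac{1+N-v_i}{U(e^{x_i}-1)},\qquad
\frac{\partial\Phi}{\partial x_i}=\frac{u_i\,[v_i'+q_i(M-v_i)]}{U}.
\]
Sufficiency follows by integrating along the segment from $\theta$ to $\lambda$, which stays in $\I_n$.

For necessity, let $x$ be strictly increasing, and put $t=1$, $\theta_i=x_i^{1/\alpha}$ and $\lambda=\theta+\varepsilon d$. For small $\varepsilon>0$ we have $\lambda\in\I_n$. The pair $(\lambda/\varepsilon,\theta/\varepsilon)$ has difference $d$, so it is ordered, and hence so is $(\lambda,\theta)$. Letting $\varepsilon\to0$ gives the inequality at $x$. Ties follow by continuity.

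The last statement follows on letting $x_{l+1},\dots,x_n\to\infty$ in \eqref{eq:lr}.
\end{proof}

\begin{lemma}\label{lem:nec}
For every $\alpha>0$, \ $K_n^{lr}(\alpha)\subseteq K_n^{hr}(\alpha)\subseteq E_n$.
\end{lemma}

\begin{proof}
Only the second inclusion needs proof, and by continuity we may take $p_n>0$ in \eqref{eq:ent}. Put $x_i=T-\log p_i$ and let $T\to\infty$. Then
\[
U=e^{-T}(T+\Ent(p))+O(Te^{-2T}),\qquad 1-F=e^{-T}+O(e^{-2T}).
\]
Hence $N-v_i\to\Ent(p)+\log p_i$. After multiplication by $T^\beta e^T$, inequality \eqref{eq:hr} tends to \eqref{eq:ent}.
\end{proof}

Weak majorization asks only that the averages $A_k$ be nonnegative. Membership in $E_n$ asks that they also decrease, up to a factor independent of $n$.

\begin{lemma}\label{lem:E}
(a) If $A_1\ge\dots\ge A_n\ge0$, then $d\in E_n$.

(b) If $d\in E_n$, then $0\le A_l\le(1+e^2)A_k$ whenever $k\le l$.
\end{lemma}

\begin{proof}
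(a) Put $\phi_k=p_k(1+\Ent(p)+\log p_k)$ and $p_{n+1}=\phi_{n+1}=0$. The $\phi_k$ are the values of a convex function along a monotone sequence. So the numbers $k(\phi_k-\phi_{k+1})$, whose sum is $\sum\phi_k=1$, are nonnegative up to some index $j$ and nonpositive afterwards. Therefore
\[
\sum d_k\phi_k=\sum A_k\,k(\phi_k-\phi_{k+1})\ge A_j\ge0 .
\]

(b) The uniform distribution on $\{1,\dots,l\}$ gives $A_l\ge0$. Let $k<l$, $r=l/k-1$ and $\delta\ge0$. Take $p_i$ proportional to $1$ for $i\le k$, to $e^{-\delta}$ for $k<i\le l$, and to $0$ for $i>l$. Then \eqref{eq:ent} becomes
\begin{equation}\label{eq:two}
(S_l-S_k)(\delta-1-re^{-\delta})\le S_k(e^\delta+r+r\delta).
\end{equation}
Choose $\delta=2+\ell$ with $\ell=\log(1+r)$, and put $C=e^2(1+r)+r$. Since $r\le(1+r)\ell$, we have $\delta-1-re^{-\delta}\ge1+(1-e^{-2})\ell$ and
\[
e^\delta+r+r\delta=C+2r+r\ell\le C+3(1+r)\ell\le C\bigl(1+(1-e^{-2})\ell\bigr).
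\]
Thus $S_l\le(1+C)S_k=(1+e^2)(l/k)S_k$.
\end{proof}

The entropy inequality arose as a limiting case of \eqref{eq:hr}. The next lemma will show that this limiting case can control all the others.

\begin{lemma}\label{lem:comp}
Let $P>0$ and $z$ be continuous functions on $(0,\infty)$, and put $G=P(1-z)$. Assume that
\begin{itemize}
\item[(i)] $\rho=Pe^z$ is decreasing;
\item[(ii)] $G$ takes a positive value and, for some $x^*$, it is strictly decreasing on $(0,x^*]$ and is increasing and negative on $[x^*,\infty)$.
\end{itemize}
Let $(x_1,\dots,x_n)\in\I_n$ satisfy $\sum P(x_i)z(x_i)\le0$. Then $\sum d_im_iG(x_i)\ge0$ for all $d\in E_n$ and all $m_1\ge\dots\ge m_n\ge0$.
\end{lemma}

\begin{proof}
Let $g(z)=ze^{-z}$, so that $G=\rho g'(z)$ and $Pz=\rho g(z)$. The function $g'$ decreases from $\infty$ to $-e^{-2}$ on $(-\infty,2]$, vanishes at $1$, and increases to $0$ on $[2,\infty)$. Multiplying $P$ by a positive constant, we may assume that $G(x^*)=-e^{-2}$. By (ii), there is an increasing function $\zeta$ with
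\[
g'(\zeta)=G=\rho g'(z),\qquad \zeta\le2\text{ on }(0,x^*],\qquad\zeta\ge2\text{ on }[x^*,\infty).
\]
We claim that
\begin{equation}\label{eq:claim}
g(\zeta)\le\rho g(z)\quad\text{on }(0,\infty).
\end{equation}
The numbers $\zeta$ and $z$ lie on the same side of $1$. When they differ from $1$, the two sides of \eqref{eq:claim} are $G\zeta/(1-\zeta)$ and $Gz/(1-z)$, and $z/(1-z)$ increases on each side of $1$. So it is enough to show that at each point one of the following holds:
\begin{equation}\label{eq:cases}
\zeta\le z<1;\qquad\zeta=z=1\text{ and }\rho\ge1;\qquad1<z\le\zeta .
\end{equation}

Since $g'\ge-e^{-2}$, we have $\rho(x^*)\ge1$, and so $\rho\ge1$ on $(0,x^*]$. At a point $x$ with $z(x)=2$ we have $-\rho(x)e^{-2}=G(x)\ge-e^{-2}$. There $\rho(x)\le1$, with strict inequality if $x<x^*$. Hence $z\ne2$ on $(0,x^*)$. As $z<1$ where $G>0$, continuity gives $z\le2$ on $(0,x^*]$.

For $x\le x^*$, both $z$ and $\zeta$ are at most $2$, and $|g'(\zeta)|\ge|g'(z)|$. This gives \eqref{eq:cases}. For $x>x^*$ we have $z>1$ and $\zeta\ge2$, so \eqref{eq:cases} is clear if $z(x)\le2$. If $z(x)>2$, then $z=2$ at an earlier point, so $\rho(x)\le1$. Then $|g'(\zeta)|\le|g'(z)|$, and $\zeta\ge z$. This proves \eqref{eq:claim}.

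The numbers $\zeta_i=\zeta(x_i)$ are therefore increasing and satisfy $\sum_{i\le n}g(\zeta_i)\le0$. The negative terms of this sum come first, so $\sum_{i\le k}g(\zeta_i)\le0$ for every $k$. Fix $k$, let $Z=\sum_{i\le k}e^{-\zeta_i}$, and put $p_i=e^{-\zeta_i}/Z$ for $i\le k$ and $p_i=0$ otherwise. Then $\bar\zeta=\sum p_i\zeta_i\le0$, and $\Ent(p)+\log p_i=\bar\zeta-\zeta_i$ for $i\le k$. Hence
\[
\frac1Z\sum_{i\le k}d_iG(x_i)=\sum_{i\le k}d_ip_i\bigl(1+\Ent(p)+\log p_i\bigr)-\bar\zeta\sum_{i\le k}d_ip_i\ge0 .
\]
Here $\sum d_ip_i\ge0$ by Lemma \ref{lem:E}(b) and summation by parts. A second summation by parts introduces the factors $m_i$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the hazard rate order, for which the answer is the same throughout $0<\alpha\le1$.

\begin{theorem}\label{th:hr}
For every $n$ and every $0<\alpha\le1$, \ $K_n^{hr}(\alpha)=E_n$.
\end{theorem}

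\begin{proof}
By Lemmas \ref{lem:crit} and \ref{lem:nec}, we must prove \eqref{eq:hr} for $d\in E_n$. Fix $(x_1,\dots,x_n)\in\I_n$, and with it the number $N>0$. We apply Lemma \ref{lem:comp} with
\[
P(x)=\frac1{e^x-1},\qquad z(x)=v(x)-N,\qquad m_i=x_i^{-\beta}.
\]
The $m_i$ decrease because $\beta\ge0$. Since $D\log P=-v$, we have $D\log\rho=-v+v\omega=-uv<0$, which is (i). The function $G=P(1+N-v)$ is positive near $0$, tends to $0$ at infinity, and satisfies
\[
DG=Pv\,(u+v-2-N).
\]
So (ii) follows from Lemma \ref{lem:elem}(a).

Finally, let $F_i=1-e^{-x_i}$, so that $P(x_i)=(1-F_i)/F_i$. Then
\[
1-F\le(1-F_1)+F_1\sum_{i\ge2}(1-F_i)\le F_1\sum_{i=1}^nP(x_i).
\]
Therefore $N\sum P(x_i)\ge U/F_1\ge\sum u_i/F_i=\sum P(x_i)v_i$, that is, $\sum P(x_i)z(x_i)\le0$.
\end{proof}

\begin{example}
For $n=2$, the cone $E_2$ is described by $d_1\ge0$ and \eqref{eq:two}, which reads $d_2(\delta-1-e^{-\delta})\le d_1(e^\delta+1+\delta)$ for all $\delta\ge0$. The strongest lower bound on $d_2$ comes from $\delta=0$. The strongest upper bound comes from the positive root $\delta_*$ of $(\delta-2)e^\delta=\delta+2$. Thus, for $0<\alpha\le1$,
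\[
K_2^{hr}(\alpha)=\{d:\ -d_1\le d_2\le e^{\delta_*}d_1\},\qquad e^{\delta_*}=11.016\ldots .
\]
For $n\ge3$, the difference $d=(1,17,-18,0,\dots,0)$ satisfies the majorization conditions, but $A_2=9>(1+e^2)A_1$. By Lemmas \ref{lem:nec} and \ref{lem:E}, majorization implies neither of the two orders for any $n\ge3$ and any $\alpha>0$. This settles the case left open by Torrado and Kochar (2015) in the negative. For $\alpha=1$ the failure goes back to Boland et al.\ (1994).
\end{example}

For small shapes the entropy inequality also gives the stronger order.

\begin{theorem}\label{th:lr}
For every $n$ and every $0<\alpha\le2/3$, \ $K_n^{lr}(\alpha)=E_n$.
\end{theorem}

\begin{proof}
We must prove \eqref{eq:lr} for $d\in E_n$. Fix $(x_1,\dots,x_n)\in\I_n$, and with it the number $M>2$. Let a dot denote the derivative with respect to $s=\frac23x^{3/2}$, that is, $x^{-1/2}d/dx$. Put
\[
Q=x^{-1/2}q,\qquad B=Q^2J,\qquad H=u(v-M),\qquad G=\dot H=uQ(M-\kappa).
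\]
The sum in \eqref{eq:lr} equals $\sum d_im_iG(x_i)$ with $m_i=x_i^{1/2-\beta}$, and these factors decrease because $\beta\ge1/2$. By Lemma \ref{lem:mono}, $Q$ and $B$ are decreasing. Define $x_0$ by $\kappa(x_0)=M$, and let $c=\sqrt{B(x_0)}$. Then $G>0$ to the left of $x_0$ and $G<0$ to the right. We apply Lemma \ref{lem:comp} with
\[
P=G+cH,\qquad z=cH/P .
\]
Clearly $P(1-z)=G$, and $\sum P(x_i)z(x_i)=-cU^2<0$ by \eqref{eq:M}. It remains to check that $P>0$ and that (i) and (ii) hold.

\emph{Positivity and condition (i).} We have $H+G/Q=u(v-\kappa)=u\dot v/Q$. Hence
\[
\dot G=G\Bigl(\frac{\dot Q}{Q}-Q\Bigr)-uQ\dot\kappa
=G\Bigl(\frac{\dot Q}{Q}-Q\Bigr)-B\Bigl(H+\frac GQ\Bigr),
\]
and so
\[
\dot P+cP=\dot G+2cG+c^2H=(c^2-B)\,u(v-\kappa)-\frac GQ\bigl[(Q-c)^2-\dot Q\bigr].
\]
This expression is nonpositive for $x<x_0$ and nonnegative for $x>x_0$. Thus $e^{cs}P$ is smallest at $x_0$, where $P=cu(v-\kappa)>0$. So $P>0$ everywhere. Moreover
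\[
\frac{d}{ds}\log(Pe^z)=\frac{\dot P}{P}+\frac{c(GP-H\dot P)}{P^2}=\frac{G(\dot P+cP)}{P^2}\le0 .
\]

\emph{Condition (ii).} On $(0,x_0]$, the product $G=uQ(M-\kappa)$ decreases strictly. For $x>x_0$, put $y=\kappa+\frac12$ and $\Lambda=(\kappa-M)y/D\kappa$. By Lemma \ref{lem:elem}(b),
\[
D\log|G|=\frac{D\kappa}{\kappa-M}-y=\frac{D\kappa}{\kappa-M}\,(1-\Lambda).
\]
In this range $\kappa>2$, so $y>5/2$ and $v>3$. As $uv<1$, we get $\omega>2/3$ and $D\kappa=Jv\omega\ge v\omega^2>4/3$. At any point where $\Lambda=1$, Lemma \ref{lem:mono} gives
\[
D\log\Lambda=y+\frac{D\kappa}{y}-D\log(D\kappa)>y+\frac{4}{3y}-3>0 .
\]
So $\Lambda$ takes the value $1$ at most once. Since $|G|$ vanishes at $x_0$ and tends to $0$ at infinity, it increases strictly up to some point $x^*>x_0$ and decreases afterwards. This is (ii).
\end{proof}

In view of Theorem \ref{th:hr}, one might expect Theorem \ref{th:lr} to hold up to $\alpha=1$. It does not, even for the common shift $\mathbf 1=(1,\dots,1)$, which lies in $E_n$ by Lemma \ref{lem:E}(a).

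\begin{example}\label{ex:shift}
Let $x=(a,b,\dots,b)$, where $(n-1)u(b)=u(a)$, and put $\Delta=(v(b)-v(a))/2$. Then $U=2u(a)$ and
\begin{equation}\label{eq:shift}
\frac{\Sigma(\mathbf 1,x)}{u(a)}
=a^{-\beta}\bigl[q(a)(\Delta+U)+v'(a)\bigr]-b^{-\beta}\bigl[q(b)(\Delta-U)-v'(b)\bigr].
\end{equation}

First take $\alpha=1$, $a=2$ and $n=10^8+1$. Here $u(2)=0.3130\ldots$, $q(2)<0.657$ and $v'(2)<0.795$. Since $u(22)>6\cdot10^{-9}$, we have $b>22$ and $\Delta>9.84$. So \eqref{eq:shift} is less than
\[
0.657(\Delta+0.627)+0.795-\tfrac{21}{22}(\Delta-0.627)+1<-0.1 .
\]
Consequently, for exponential components with rates $\theta=(2,b,\dots,b)$ and $\lambda=\theta+\varepsilon\mathbf 1$, the ratio $f^\theta_{n:n}/f^\lambda_{n:n}$ has a negative derivative at $t=1$ when $\varepsilon>0$ is small. By Theorem \ref{th:hr}, the same two systems are ordered in hazard rate.

Next take $\alpha\ge11/12$, so that $\beta\le1/11$. Let $a=1$, and choose $b\in[100,101]$ so that $n-1=u(1)/u(b)$ is an integer. Here $u(1)=q(1)=0.5819\ldots$, $v'(1)<0.662$ and $49.2<\Delta<49.72$. The first bracket in \eqref{eq:shift} is less than $30.3$, and the second exceeds $46.5$. Since $b^\beta\le101^{1/11}<1.53<46.5/30.3$, the expression is negative. By truncation, $\mathbf 1\notin K_n^{lr}(\alpha)$ for all $\alpha\ge11/12$ and all sufficiently large $n$.

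Truncation also shows that requiring equal sums does not help. In each of these cases $(1,\dots,1,-n)$ lies in $E_{n+1}$ but not in $K_{n+1}^{lr}(\alpha)$.
\end{example}

\begin{theorem}\label{th:crit}
There is a constant $\alpha_c\in[2/3,11/12)$ such that $K_n^{lr}(\alpha)=E_n$ holds for all $n$ if and only if $0<\alpha\le\alpha_c$.
\end{theorem}

\begin{proof}
The set of shapes for which equality holds for all $n$ is closed in $(0,\infty)$, because \eqref{eq:lr} is continuous in $\beta$. It contains $(0,2/3]$ and misses $[11/12,\infty)$. So it suffices to show that $K_n^{lr}(\alpha)\subseteq K_n^{lr}(\alpha')$ when $\alpha'<\alpha\le1$.

Let $d\in K_n^{lr}(\alpha)$, $x\in\I_n$ and $l\le n$. Let $M_l$ be the value of $M$ for $(x_1,\dots,x_l)$. Deleting the largest coordinates lowers both $U$ and the weighted mean of the $v_i$, so $M_l\le M$. The sum of the first $l$ terms of \eqref{eq:lr} equals
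\[
\Sigma\bigl((d_1,\dots,d_l),(x_1,\dots,x_l)\bigr)+(M-M_l)\sum_{i\le l}d_i\,x_i^{-\beta}u_iq_i .
\]
The first part is nonnegative by truncation. The second is nonnegative by summation by parts, since all $S_k\ge0$ and $x^{-\beta}uq$ decreases. Passing to $\alpha'$ multiplies the terms of \eqref{eq:lr} by the decreasing factors $x_i^{1/\alpha-1/\alpha'}$, so the sum stays nonnegative.
\end{proof}

For exponential components, Example \ref{ex:shift} is the first sign of a loss that repeats. Each time the index is, roughly, exponentiated, the average $A_k$ must be nearly halved.

\begin{theorem}\label{th:half}
Let $d\in K_n^{lr}(1)$, $k\ge10$ and $e^{k^2}\le l\le n$. Then
\[
A_l\le\frac12\Bigl(1+\frac{20}{k}\Bigr)A_k .
\]
\end{theorem}

\begin{proof}
By truncation we may take $n=l$. Define $b$ by $(l-k)u(b)=k$, and write $\sigma=\sigma(b)$. Since $u(b)\ge e^{-b}$,
\[
\sigma\ge b-1\ge\log\frac{l}{2k}-1\ge k^2-k .
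\]
In \eqref{eq:lr} put $x_{k+1}=\dots=x_l=b$ and let $x_1,\dots,x_k\to0$. Then $U\to2k$ and $M\to2k+1+\sigma/2$. After division by $k$ we obtain
\[
\frac{S_l-S_k}{l-k}\Bigl[q(b)\Bigl(\frac\sigma2-2k\Bigr)-v'(b)\Bigr]\le\frac{A_k}{2}\Bigl(2k+1+\frac\sigma2\Bigr).
\]
As $\sigma(1-q)=q\omega\le1$, the bracket is at least $(\sigma-4k-3)/2>0$. Since $A_k\ge0$, it follows that
\[
\frac{S_l-S_k}{l-k}\le\frac{A_k}{2}\Bigl(1+\frac{8k+5}{k^2-5k-3}\Bigr)\le\frac{A_k}{2}\Bigl(1+\frac{19}{k}\Bigr).
\]
The first $k$ coordinates contribute $(k/l)A_k\le A_k/(2k)$ to $A_l$, which gives the result.
\end{proof}

The last theorem shows that the factor $1/2$ gives the true rate of loss, and that this rate occurs only at $\alpha=1$. Define
\[
R_n(\alpha)=\sup\{A_n:\ d\in K_n^{lr}(\alpha),\ d_1=1\}.
\]
This is the largest mean change in the scale parameters, per unit change in the smallest one, that a condition on $\lambda-\theta$ can allow. For $n\ge2$, weak majorization puts no bound on this ratio.

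\begin{theorem}\label{th:star}
For all $n\ge1$ the following hold.
\begin{itemize}
\item[(a)] If $0<\alpha<1$, then $c(\alpha)\le R_n(\alpha)\le1+e^2$, where $c(\alpha)>0$ does not depend on $n$.
\item[(b)] There are absolute constants $c_1,c_2>0$ such that $c_1\,2^{-\log^*n}\le R_n(1)\le c_2\,2^{-\log^*n}$.
\item[(c)] If $\alpha>1$, then $K_n^{lr}(\alpha)=\{(d_1,0,\dots,0):d_1\ge0\}$, so that $R_n(\alpha)=1/n$.
\end{itemize}
\end{theorem}

\begin{proof}
We make no attempt to optimize the constants. For $x\in\I_n$, let $j$ be the last index with $v_j\le M$. By \eqref{eq:M}, $j\ge1$. For $i\le j$ the bracket in \eqref{eq:lr} is at least $1/2$. In particular $\Sigma(\mathbf e_1,x)>0$ for every $\alpha>0$, where $\mathbf e_1=(1,0,\dots,0)$.

\emph{A reduction for the lower bounds.} Let $\alpha\le1$ and $a_1\ge\dots\ge a_n>0$, and suppose that
\begin{equation}\label{eq:red}
\Sigma(a,x)\ge0\quad\text{whenever }M\ge M_0 .
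\end{equation}
We claim that $a+Ca_1\mathbf e_1\in K_n^{lr}(\alpha)$ with $C=2M_0^2e^{M_0}$. Only points with $M<M_0$ need checking. By \eqref{eq:M},
\[
\sum_{i>j}u_i(v_i-M)\le\sum_{i\le j}u_i(M-v_i)\le MU\le M^2,
\]
so $\Sigma(a,x)\ge-a_1x_1^{-\beta}M^2$. Also $x_1\le M$, so $\Sigma(\mathbf e_1,x)\ge\frac12x_1^{-\beta}e^{-M}$. This proves the claim. Thus \eqref{eq:red} implies
\begin{equation}\label{eq:low}
R_n(\alpha)\ge\frac{a_n}{(1+C)a_1}.
\end{equation}

\emph{Part (a).} The upper bound follows from Lemmas \ref{lem:nec} and \ref{lem:E}(b). For the lower bound, let $Q=x^{-\beta}q$, where now $\beta>0$. Since $D\log q=(1-\gamma)\omega\to0$ at infinity, $Q$ decreases to $0$ on some half-line $[x',\infty)$. On $(0,x']$ it is bounded below by a positive constant. Hence, for all large $\xi$, we have $Q\ge Q(\xi)$ on $(0,\xi]$ and $Q\le Q(\xi)$ on $[\xi,\infty)$. Define $\xi$ by $v(\xi)=M$. If $M$ is at least a suitable $M_0(\alpha)$, then
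\[
\Sigma(\mathbf 1,x)\ge\sum u_iQ(x_i)(M-v_i)\ge Q(\xi)\sum u_i(M-v_i)>0 .
\]
So \eqref{eq:red} holds for $a=\mathbf 1$, and \eqref{eq:low} applies.

\emph{Part (b), upper bound.} Let $k_0=10$ and $k_{r+1}=\lceil e^{k_r^2}\rceil$. Since $k_0^3\le T_3$ and $k_{r+1}^3\le e^{k_r^3}$, induction gives $k_r^3\le T_{r+3}$. Suppose that $k_r\le n<k_{r+1}$ with $r\ge1$. Then $\log^*n\le r+4$. Apply Theorem \ref{th:half} to consecutive terms of $k_0,\dots,k_{r-1},n$, and Lemma \ref{lem:E}(b) to $A_{10}$. This gives
\[
R_n(1)\le2^{-r}(1+e^2)\prod_{i\ge0}\Bigl(1+\frac{20}{k_i}\Bigr),
\]
and the product converges. For $n<k_1$, Lemma \ref{lem:E}(b) suffices.

\emph{Part (b), lower bound.} Let $\psi(y)=(6\log y)^2$ and $y_0=T_3^3<e^{50}$. Let $\nu(y)$ be the number of applications of $\psi$ needed to bring $y$ down to at most $y_0$. If $y_0<y\le T_{r+1}^3$, then $r\ge3$ and $\psi(y)\le324\,T_r^2\le T_r^3$. Hence $\nu(n)\le\log^*n$. The function $\nu$ is increasing, and $\nu(y)=1+\nu(\psi(y))$ for $y>y_0$. Define an infinite decreasing sequence by
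\[
a_i=2^{-\nu(i)}\exp\Bigl(\frac{28}{\log\max(i,2)}\Bigr),\qquad i\ge1 .
\]
Since $a_n\ge2^{-\log^*n}$, it is enough by \eqref{eq:low} to prove \eqref{eq:red} for $a=(a_1,\dots,a_n)$ with $M_0=300$. So let $M\ge300$. By \eqref{eq:M}, for any $\tau>0$,
\begin{equation}\label{eq:tau}
\Sigma(a,x)=\tau U^2+\sum_{i=1}^nu_i\bigl[a_iv_i'+(a_iq_i-\tau)(M-v_i)\bigr].
\end{equation}

Suppose first that $U\ge M/2$, and take $\tau=a_j$. The terms with $i>j$ are nonnegative. For $i\le j$ we have $a_iq_i-\tau\ge-\tau/2$. Hence $\Sigma(a,x)\ge\tau U^2-\tau MU/2\ge0$.

Now suppose that $U<M/2$. Put
\[
U_+=\sum_{i\le j}u_i,\qquad L=j+\Bigl\lceil\frac{U_+e^M}{8M}\Bigr\rceil,\qquad\tau=a_L ,
\]
where $L$ may exceed $n$. The terms of \eqref{eq:tau} with $i\ge L$ are nonnegative. For $j<i<L$, write $v_i=M+y$ with $y>0$. By Lemma \ref{lem:elem}(c),
\[
u_i(v_i-M)\le(M+y)\,y\,e^{1-M-y}\le2Me^{-M}.
\]
So each of these terms is at least $-2a_jMe^{-M}$, and their total is at least $-a_jU_+/4\ge-\frac14\sum_{i\le j}a_iu_i$. Since $v'\ge1/2$, it remains to prove that
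\begin{equation}\label{eq:last}
\frac{a_i}{4}+(a_iq_i-a_L)(M-v_i)\ge0\qquad\text{for }i\le j .
\end{equation}
If $x_i\ge4M/5$, this holds because $a_iq_i-a_L\ge-a_i/x_i$ and $0\le M-v_i\le x_i/4$.

If $x_i<4M/5$, we show that $a_L\le q_ia_i$. We have $ie^{-x_i}\le iu_i\le U_+<M$. As $M\ge300$, this yields
\[
x_i\ge\log\frac iM,\qquad i\le Me^{4M/5}\le e^M,\qquad L\ge\frac{ie^{M/5}}{8M}\ge ie^{M/6}.
\]
When $i\le M^2$, we have $L\ge e^{M/6}>y_0$ and $\psi(L)\ge M^2\ge i$. Thus $\nu(L)\ge\nu(i)+1$, and $a_L\le a_i/2\le q_ia_i$. When $i>M^2$, we have $x_i\ge\frac12\log i$ and $L\ge i^{7/6}$. Thus
\[
\frac{a_L}{a_i}\le\exp\Bigl(-\frac4{\log i}\Bigr)\le1-\frac2{\log i}\le1-\frac1{x_i}\le q_i .
\]
This proves \eqref{eq:last} and completes (b).

\emph{Part (c).} We have seen that the nonnegative multiples of $\mathbf e_1$ satisfy \eqref{eq:lr}. Conversely, let $d\in K_n^{lr}(\alpha)$. Then $d_1\ge0$ by Lemmas \ref{lem:nec} and \ref{lem:E}(b). For $l\ge2$, truncate $d$ at $l$, put $x_l=b$, and let $x_1,\dots,x_{l-1}\to0$. Since $\beta<0$, the first $l-1$ terms of \eqref{eq:lr} vanish in the limit, and we obtain
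\[
d_l\bigl[v'(b)+q(b)(M-v(b))\bigr]\ge0,\qquad
M=l-1+u(b)+\frac{l-1+u(b)v(b)}{l-1+u(b)} .
\]
The bracket tends to $(l+1)/2$ as $b\to0$ and to $-\infty$ as $b\to\infty$. Hence $d_l=0$.
\end{proof}

Torrado and Kochar (2015) showed, for two components and any shape, that lowering the smaller scale parameter increases the lifetime in the likelihood ratio order. By part (c), when $\alpha>1$ this is the only change that guarantees the order on the basis of $\lambda-\theta$ alone, whatever the number of components.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}\small

Balakrishnan, N. and Zhao, P. (2013). Ordering properties of order statistics from heterogeneous populations: a review with an emphasis on some recent developments. \emph{Probab. Engrg. Inform. Sci.} 27, 403--443.

Boland, P. J., El-Neweihi, E. and Proschan, F. (1994). Applications of the hazard rate ordering in reliability and order statistics. \emph{J. Appl. Probab.} 31, 180--192.

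Dykstra, R., Kochar, S. C. and Rojo, J. (1997). Stochastic comparisons of parallel systems of heterogeneous exponential components. \emph{J. Statist. Plann. Inference} 65, 203--211.

Fang, L. and Balakrishnan, N. (2016). Likelihood ratio order of parallel systems with heterogeneous Weibull components. \emph{Metrika} 79, 693--703.

Khaledi, B.-E. and Kochar, S. C. (2000). Some new results on stochastic comparisons of parallel systems. \emph{J. Appl. Probab.} 37, 1123--1128.

Kochar, S. C. and Xu, M. (2007). Stochastic comparisons of parallel systems when components have proportional hazard rates. \emph{Probab. Engrg. Inform. Sci.} 21, 597--609.

Marshall, A. W., Walkup, D. W. and Wets, R. J.-B. (1967). Order-preserving functions: applications to majorization and order statistics. \emph{Pacific J. Math.} 23, 569--584.

Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer, New York.

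Torrado, N. and Kochar, S. C. (2015). Stochastic order relations among parallel systems from Weibull distributions. \emph{J. Appl. Probab.} 52, 102--116. arXiv:1405.4270.

Wang, J. (2018). Likelihood ratio ordering of parallel systems with heterogeneous scaled components. \emph{Probab. Engrg. Inform. Sci.} 32, 460--468.

Wang, J. and Cheng, B. (2021). On likelihood ratio ordering of parallel systems with heterogeneous exponential components. \emph{Statist. Probab. Lett.} 175, 109118.

Wang, J. and Cheng, B. (2022). Likelihood ratio ordering for parallel systems with exponential components. \emph{Comm. Statist. Theory Methods} 51, 6741--6759.

Wang, J. and Laniado, H. (2015). On likelihood ratio ordering of parallel system with two exponential components. \emph{Oper. Res. Lett.} 43, 195--198.

Wang, J. and Zhao, P. (2016). On likelihood ratio ordering of parallel systems with exponential components. \emph{Math. Methods Statist.} 25, 145--150.

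\endgroup

\end{document}
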